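# Proofs Shorter than the Answer: Checking Matrix Products via Annotated Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A client who streams two $n\times n$ matrices to a server can check the returned product with $O(n)$ words of memory and no proof, or with $O(1)$ words of memory and a proof of $\Theta(n^2)$ words. We show that linear memory and a quadratic proof can be avoided together. For every $\epsilon>0$ there is a $\delta>0$ such that one message of $O(n^{2-\delta})$ words convinces a verifier with $O(n^{1/2+\epsilon})$ words of memory. The protocol works over every prime field, for updates in any order, and for rectangular matrices. For a $k\times n$ by $n\times k'$ product the server sends $kk'+O((kk')^{1-\delta})$ words in total, so checking adds a vanishing fraction to the cost of reporting the answer. The exponent $1/2$ is the best that our method allows.

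## 1 Introduction

A data owner who rents computation has to receive the result, whether or not she trusts it. The price of verification is what she pays in addition: the extra data she downloads, and the memory she sets aside to check it. Matrix multiplication is the natural place to study this price, because checks for covariance matrices, inverses and factorizations all reduce to it.

Cormode and Hickey (2018) verify the product of a $k\times n$ matrix and an $n\times k'$ matrix with a constant number of words of memory. Their helper replays both inputs, so $(k+k')n$ words of proof accompany the $kk'$ words of the answer. At the other extreme, the test of Freivalds (1979) needs no proof and uses $O(n)$ words of memory. For square matrices, every non-interactive protocol we know of with $o(n)$ memory has a proof at least proportional to the answer. Is this necessary?

We show that it is not. For $n\times n$ matrices the costs, in words, are as follows.

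| Protocol | Proof, excluding the product | Verifier space |
|---|---|---|
| Freivalds (1979) | none | $O(n)$ |
| Chakrabarti et al. (2009); Cormode and Hickey (2018) | $\Theta(n^2)$ | $O(1)$ |
| Daruki et al. (2015), for $s\ge2$ | $\Theta(sn^2)$ | $O(n/s)$ |
| Theorem 1 below | $O(n^{2-\delta})$ | $O(n^{1/2+\epsilon})$ |

For general shapes, our proof is polynomially shorter than the answer, and the verifier uses $O(\lceil n/w\rceil(kk')^\epsilon)$ words, where

$$w=w(k,k')=\exp\left(\frac{\ln k\cdot\ln k'}{\ln k+\ln k'}\right).$$

In particular $w(k,k)=\sqrt k$. This is more memory than Cormode and Hickey use, but polynomial memory is unavoidable for such short proofs in the square case (Theorem 3).

The protocol rests on an algebraic statement. There is a list of "hints", polynomially fewer than the entries of the product, such that every entry is a linear combination of hints plus one short inner product. Each hint is itself a short inner product. The helper sends the hints, and the verifier checks them in one batch. She then uses them to test a random entry of an encoding of the claimed product.

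Section 2 gives the model, our notation and earlier work. Section 3 builds the hints and the protocol, and Section 4 applies the protocol to other steps of data analysis.

## 2 Preliminaries

### 2.1 Annotated Data Stream Model

We use the model of Chakrabarti et al. (2009). A stream of additive updates to single entries, in any order, defines $A\in\mathbb F_q^{k\times n}$, $B\in\mathbb F_q^{n\times k'}$ and $C\in\mathbb F_q^{k\times k'}$. The verifier reads the stream once, and then reads one proof from the helper. The helper sees the stream but not the verifier's random bits.

**Definition 1.** *An **$(h,v)$-check** is a protocol with $O(h)$ bits of proof and $O(v)$ bits of verifier space that has two properties. If $AB=C$, some proof is accepted with probability $1$ (completeness). If $AB\ne C$, every proof is accepted with probability at most $1/3$ (soundness).*

Since the updates to $C$ may come last, the helper can supply $C$ himself. A check therefore gives a protocol for computing $AB$, whose message is the $kk'$ entries of the product followed by the proof.

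### 2.2 Fields and Tensors

**Finite fields.** We compute in a sufficiently large extension $\mathbb K$ of $\mathbb F_q$. No constant below depends on the field.

**Bilinear forms.** A bilinear form has *rank* at most $v$ if it is a sum of $v$ products, each of a linear form in the first input and a linear form in the second. Rank is subadditive, and it is submultiplicative under the tensor product $\otimes$.

**Tensors.** A *tensor* $T$ is a trilinear form in three groups of variables, the *legs* $\mathsf A,\mathsf B,\mathsf C$. The coefficient of each $\mathsf C$-variable is a bilinear form, called an *output*, and $|T|$ is the number of outputs. We write $m\odot T$ for the direct sum of $m$ copies of $T$.

The tensor $\langle a,c,b\rangle$ multiplies an $a\times c$ matrix by a $c\times b$ matrix. It has $ab$ outputs, and its three parameters multiply under $\otimes$. We put

$$D_{\mathsf A}(u)=\langle1,1,u\rangle,\qquad D_{\mathsf B}(u)=\langle u,1,1\rangle,\qquad D_{\mathsf C}(u)=\langle1,u,1\rangle .$$

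Thus $D_X(u)=x\sum_{i=1}^u y_iz_i$, with the single variable $x$ on leg $X$.

**Degenerations.** We write $S\ge T$ if linear substitutions on the three legs turn $S$ into $T$. We write $S\trianglerighteq T$ if substitutions with coefficients in $\mathbb K[\lambda,\lambda^{-1}]$ turn $S$ into a polynomial in $\lambda$ with constant term $T$. This relation includes $\ge$, is transitive, and respects $\oplus$ and $\otimes$ (Bürgisser et al., 1997, Chapter 15).

The *efficiency* of $S\trianglerighteq T$ is $|T|/|S|$. Efficiencies multiply under composition. All our substitutions exist in every field with enough elements, and their powers of $\lambda$ do not depend on the field. Hence the required field size and the degree in $\lambda$ are bounded in terms of the integer parameters alone.

We use one result on fast matrix multiplication.

**Fact 1** (Amanov et al., 2026, Theorem 1.2; Uznański, 2026, in characteristic zero). *Let $a,b\ge2$ and $1\le c\le w(a,b)$ be integers, and let $\zeta>0$. Over any field, for all large $\ell$, the outputs of $\langle a,c,b\rangle^{\otimes\ell}$ lie in the span of at most $(ab)^{(1+\zeta)\ell}$ forms of rank one.*

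The threshold for $\ell$ can be taken independent of the field. To see this, fix one identity over $\mathbb Q$ with $\zeta/2$ in place of $\zeta$. Its powers serve every characteristic that divides none of its denominators, and only finitely many prime fields remain.

### 2.3 Related Work

Chakrabarti et al. (2009) introduced annotated streams and adapted the inner product protocol of Aaronson and Wigderson (2009) to them. Cormode et al. (2013) treated matrix–vector products. Daruki et al. (2015) obtained message length $O(kk's)$ with space $O(n/s)$, and Cormode and Hickey (2018, Theorem 1) obtained message length $O(kk'+(k+k')n)$ with constant space. If the verifier may send challenges, much shorter proofs are possible (Thaler, 2013; Cormode and Hickey, 2019). Our verifier sends nothing.

The idea of writing each entry of a product as shared values plus a few products of its own comes from the data structure of Alman and Vassilevska Williams (2026). It handles $N\times D$ by $D\times N$ products for $D<N^{0.1204}$. Majdoddin (2026) extended the range to $N^{0.172}$, and Alman et al. (2027) to slightly beyond $\sqrt N$. For us, the saving in space is the ratio of $D$ to the number of products per entry. At $D=\sqrt N$, the query bound stated by Alman et al. makes this ratio about $N^{0.0003}$, whereas we need $N^{1/2-\epsilon}$. Unlike those works, we do not charge for linear combinations.

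Our algebraic tools come from the polynomial multiplication method of OpenAI (2026a) and its rectangular form (Uznański, 2026; Amanov et al., 2026), which is the source of the threshold $w$. Those works bound exponents. We need the number of forms computed to be within a factor close to $1$ of the number of outputs, so we rework their constructions. Rank bounds of this finer kind were given for thinner products by Brockett and Dobkin (1976) and, up to a constant factor, by Lee (2026). We also use the non-rigidity of Kronecker powers (Alman and Williams, 2017; Alman, 2021; Kivva, 2021). A sparse decoder with auxiliary linear forms is used for entry queries in arXiv:2612.21213.

## 3 Linear Algebraic Checks

This section proves our main result.

**Theorem 1.** *For every $\epsilon>0$ there is a $\delta>0$ such that, for every prime $q$ and all $k,k'\ge2$ and $n\ge1$, there is a*

$$\left((kk')^{1-\delta}\log q,\ \ \left\lceil\frac{n}{w(k,k')}\right\rceil(kk')^{\epsilon}\log q\right)\text{-check}$$

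*for $AB=C$ with $A\in\mathbb F_q^{k\times n}$ and $B\in\mathbb F_q^{n\times k'}$. The hidden constants depend only on $\epsilon$.*

Section 3.1 reduces the theorem to finding hints. Sections 3.2 and 3.3 compute a thin product, in the limit $\lambda\to0$, from barely more low-rank forms than it has entries. Section 3.4 extracts hints from that computation, and Section 3.5 sets the parameters.

### 3.1 Checking with Hints

**Definition 2.** *An **$(h,v)$-decomposition** of a tensor is a list of at most $h$ bilinear forms $E_j$ of rank at most $v$, the **hints**, together with an expression of each output as*

$$Q+\sum_j\kappa_jE_j,\qquad \operatorname{rank}Q\le v,\quad\kappa_j\in\mathbb K. \tag{1}$$

*Both $Q$ and the $\kappa_j$ depend on the output.*

**Lemma 1.** *Suppose $\langle2k,n,2k'\rangle$ has an $(h,v)$-decomposition over $\mathbb K$, where $h,v$ are positive integers and $|\mathbb K|\ge\max(2k,2k',3h)$. Then $AB=C$ can be checked with a proof of $2h-1$ elements of $\mathbb K$. Given access to the coefficients of the decomposition, the verifier stores $O(v)$ elements of $\mathbb K$ and $O(1)$ indices.*

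*Proof.* Let $V$ and $V'$ be Vandermonde matrices on distinct points, of sizes $2k\times k$ and $2k'\times k'$. Put

$$\hat A=VA,\qquad\hat B=BV'^{T},\qquad\hat C=VCV'^{T}.$$

Each of $V,V'$ maps a nonzero vector to a vector with more than half of its entries nonzero. So if $AB\ne C$, then $\hat A\hat B$ and $\hat C$ differ in more than a quarter of their entries.

Write $E_j=\sum_{i=1}^v\alpha_{ji}(\hat A)\beta_{ji}(\hat B)$, and fix distinct $z_1,\dots,z_{2h-1}\in\mathbb K$. Let $\alpha_i(z)$ and $\beta_i(z)$ be the polynomials of degree less than $h$ with $\alpha_i(z_j)=\alpha_{ji}(\hat A)$ and $\beta_i(z_j)=\beta_{ji}(\hat B)$ for $j\le h$. As in the Aaronson–Wigderson protocol, put

$$\Phi(z)=\sum_{i=1}^v\alpha_i(z)\beta_i(z).$$

This polynomial has degree at most $2h-2$, and $\Phi(z_j)=E_j(\hat A,\hat B)$ for $j\le h$. The proof lists $\Phi(z_1),\dots,\Phi(z_{2h-1})$.

Before the stream, the verifier picks a uniform $z^*\in\mathbb K$ and a uniform position $(x,y)$ of $\hat C$. Let $Q$ and $\kappa_j$ be as in (1) for that position. She maintains $\hat C_{xy}$, the $2v$ linear forms that make up $Q$, and the $2v$ values $\alpha_i(z^*),\beta_i(z^*)$. All of these are linear in the stream. The coefficient of an update in any of them is a sum of products of Vandermonde entries, Lagrange coefficients and coefficients of the decomposition, so it can be recomputed with $O(1)$ registers.

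The received proof defines a polynomial $\tilde\Phi$ of degree at most $2h-2$. While reading it, she accumulates $\tilde\Phi(z^*)$ and $\sum_{j\le h}\kappa_j\tilde\Phi(z_j)$. She then tests whether

$$\tilde\Phi(z^*)=\sum_i\alpha_i(z^*)\beta_i(z^*)\qquad\text{and}\qquad\hat C_{xy}=Q(\hat A,\hat B)+\sum_{j\le h}\kappa_j\tilde\Phi(z_j).$$

If $AB=C$, the honest proof passes both tests. Now suppose $AB\ne C$. If $\tilde\Phi\ne\Phi$, the first test passes with probability at most $2h/|\mathbb K|\le2/3$. If $\tilde\Phi=\Phi$, the second test compares $\hat C_{xy}$ with $(\hat A\hat B)_{xy}$, and passes with probability at most $3/4$. Four independent verifiers reading the same proof reduce the error to $(3/4)^4<1/3$. $\square$

Lengthening the inner dimension costs no further hints. The lifting argument of Alman et al. (2027) uses the same summation.

**Lemma 2.** *If $\langle a,c,b\rangle$ has an $(h,v)$-decomposition, then $\langle k,n,k'\rangle$ has a $(\lceil k/a\rceil\lceil k'/b\rceil h,\ \lceil n/c\rceil v)$-decomposition.*

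*Proof.* Pad with zeros, and cut the inputs into $a\times c$ and $c\times b$ blocks. Each $a\times b$ block of the product is a sum of $\lceil n/c\rceil$ block products. Add up (1) over these. The coefficients $\kappa_j$ are the same in every summand, so the sum of the copies of $E_j$ serves as a single hint. $\square$

### 3.2 Splitting Polynomial Products

A tensor is an *$X$-join* of *blocks* $T_0,\dots,T_{M-1}$ if it equals $\sum_iT_i$, where the blocks have the same variables on leg $X$ and pairwise disjoint variables on each other leg. We name each block only up to isomorphism. A tensor product of $X$-joins is the $X$-join of the products of their blocks. Also, $D_X(u)$ is an $X$-join of $u$ copies of $\langle1,1,1\rangle$.

The next lemma is the separation construction of OpenAI (2026a), with the weights of Uznański (2026, Appendix C). They take $U=M$. We let the two differ, so that the efficiency can approach $1$.

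**Lemma 3.** *Let $T$ be an $X$-join of $T_0,\dots,T_{M-1}$, let $U\ge1$, and let $m=M+U-1\le|\mathbb K|$. Then*

$$m\odot T\ \trianglerighteq\ \Big(\bigoplus_iT_i\Big)\otimes D_X(U).$$

*The efficiency is $M/m$ if $X=\mathsf C$, and $U/m$ otherwise.*

*Proof.* Write $T=\sum_iT_i(x,y_i,z_i)$, where $x$ is the vector of variables on leg $X$. Choose distinct $t_1,\dots,t_m\in\mathbb K$. Inverting their Vandermonde matrix gives scalars $c_{rj}$ such that, for $0\le e,j<m$, the sum $\sum_rc_{rj}t_r^e$ is $1$ if $e=j$ and $0$ otherwise. In copy $r$ of $T$, substitute

$$x\leftarrow\sum_{g=0}^{M-1}t_r^g\lambda^{g^2}x_g,\qquad y_i\leftarrow\sum_{u=0}^{U-1}t_r^u\lambda^{2iu-i^2}y_{iu},\qquad z_i\leftarrow\sum_{u'=0}^{U-1}c_{r,i+u'}\lambda^{-2iu'}z_{iu'}.$$

Summing over $r$ leaves the terms $T_i(x_g,y_{iu},z_{iu'})$ with $g+u=i+u'$. The exponent of $\lambda$ in such a term is $g^2+2i(u-u')-i^2=(g-i)^2$. The constant term is therefore $\sum_{i,u}T_i(x_i,y_{iu},z_{iu})$, which is the required tensor. It has $M|T|$ outputs if $X=\mathsf C$, and $U|T|$ otherwise. $\square$

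Let $a,b,c$ be positive integers, one of which is the sum of the other two minus $1$. We write $[a,b,c]$ for the polynomial multiplication tensor $\sum_{i,j}x_iy_jz_{i+j}$ whose legs $\mathsf A,\mathsf B,\mathsf C$ have sizes $a,b,c$, with $z$ on the longest leg. The following lemma combines the ideas behind the two polynomial splittings of OpenAI (2026a, Lemmas 4.1 and 4.2) in one step.

**Lemma 4.** *Let $s,z\ge1$, $y\ge2$ and $L=s+y+z-2$. Then $[s,y,s+y-1]\otimes D_{\mathsf A}(L)$ degenerates to an $\mathsf A$-join of $L+1$ copies of $[s,y-1,s+y-2]$ and one copy of $[s,s+z-1,z]$. No leg changes size. The same holds after any permutation of the legs.*

*Proof.* Let $V_e$ be the space of $L$-tuples of polynomials in $t$ of degree less than $e$. The given tensor is the bilinear map that multiplies $b\in V_y$ by a polynomial $f$ of degree less than $s$, with result in $V_{s+y-1}$. With tuple indices taken modulo $L$, define

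$$\psi(b)_j=tb_j-b_{j-1},\qquad\varphi(b)=\sum_{j=0}^{L-1}t^jb_j\ \in\ \mathbb K[t]/(t^L-1).$$

Both maps commute with multiplication by $f$, and $\varphi\psi=0$. For $e\ge1$, the map $\psi:V_{e-1}\to V_e$ is injective, as its top-degree coefficients show, and $\varphi$ is surjective on $V_e$. Counting dimensions, the kernel of $\varphi$ on $V_e$ is $\psi(V_{e-1})$. So we have a chain

$$\psi(V_{e-1})\ \subseteq\ \{b\in V_e:\varphi(b)\in\operatorname{span}(1,t,\dots,t^{e-2})\}\ \subseteq\ V_e .$$

Multiplication by $f$ sends each space in the chain for $e=y$ into the corresponding space for $e=s+y-1$. In bases adapted to the chains, it is block triangular with three layers. Scale the variables of layer $j$ by $\lambda^j$ on leg $\mathsf B$ and by $\lambda^{-j}$ on leg $\mathsf C$. The off-diagonal blocks acquire positive powers of $\lambda$, so only the diagonal blocks remain in the constant term.

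The first diagonal block is multiplication from $V_{y-1}$ to $V_{s+y-2}$, which gives $L$ copies of $[s,y-1,s+y-2]$. The second gives one more copy, because degrees up to $s+y-3<L$ need no reduction.

The third block has inputs $b_j$ for $y-1\le j<L$, and outputs indexed by $s+y-2\le m<L$. Exponents that wrap around modulo $L$ become at most $s-2$, so they vanish in this quotient. Output $m$ is therefore $\sum_{i=0}^{s-1}f_ib_{m-i}$. Put $i'=s-1-i$, $m'=m-(s+y-2)$ and $j'=j-(y-1)$. Then $j=m-i$ becomes $j'=i'+m'$, so this block is $[s,s+z-1,z]$.

We have only changed bases and rescaled variables, so leg sizes are preserved. The statement concerns trilinear forms, so the legs may be permuted. $\square$

### 3.3 Thin Products with Little Waste

We apply Lemma 4 repeatedly to shrink a large polynomial product to a single multiplication. Three families of tensors occur:

$$F(x,y)=[x,y,x+y-1],\qquad G(x,d)=[x,x+d-1,d],\qquad G'(y,d)=[y+d-1,y,d].$$

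We follow one uniformly random block through the splittings, which gives a Markov chain. At position $(x,y)$, with $d=x+y-1$, its state is one of $F(x,y)$, $G(x,d)$ and $G'(y,d)$. States keep their labels even when the tensors are isomorphic. A *$y$-step* moves to position $(x,y-1)$ in three rounds.

| Round | Leg $X$ | $L$ | Active state | $L+1$ blocks | One block |
|---|---|---|---|---|---|
| 1 | $\mathsf C$ | $2d-1$ | $G'(y,d)$ | $G'(y-1,d)$ | $G(x,d)$ |
| 2 | $\mathsf A$ | $2d-2$ | $F(x,y)$ | $F(x,y-1)$ | $G(x,d-1)$ |
| 2 | $\mathsf A$ | $2d-2$ | $G(x,d)$ | $G(x,d-1)$ | $F(x,y-1)$ |
| 3 | $\mathsf B$ | $2d-2$ | $G'(y-1,d)$ | $G'(y-1,d-1)$ | $F(x,y-1)$ |

The four rows are instances of Lemma 4, with its parameters $(s,y,z)$ set to $(d,y,x)$, $(x,y,d-1)$, $(x,d,y-1)$ and $(y-1,d,x)$. In each row, the active state tensored with $D_X(L)$ degenerates with efficiency $1$ to an $X$-join of $L+2$ blocks. These blocks all have the same number of outputs.

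In a round, an active state moves to a uniformly random one of its blocks, and other states stay fixed. An *$x$-step* is the mirror image of a $y$-step, exchanging $x$ with $y$, $\mathsf A$ with $\mathsf B$, and $G$ with $G'$.

Fix $\theta=n_x/(n_x+n_y)$, where $n_x,n_y$ are positive integers. The chain starts at $F(1+n_xJ,\,1+n_yJ)$. It makes $n_x$ $x$-steps followed by $n_y$ $y$-steps, and does this $J$ times. It ends at position $(1,1)$, where every state is $\langle1,1,1\rangle$.

The *yield* of a round is $\rho\ln((L+2)/L)$, where $\rho$ is the probability that the chain is active in that round. Let $Y_X$ be the total yield of the rounds on leg $X$. Let $\Lambda=\sum1/d$, summed over all steps, so that $\Lambda\to\infty$ as $J\to\infty$.

**Lemma 5.** *With error terms depending only on $n_x$ and $n_y$,*

$$Y_{\mathsf B}=\theta\Lambda+O(1),\qquad Y_{\mathsf C}=\theta(1-\theta)\Lambda+O(1),\qquad Y_{\mathsf A}=(1-\theta)\Lambda+O(1).$$

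*Proof.* Let $f_d,g_d,g'_d$ be the probabilities of the three states at the position with $x+y-1=d$. Let $\chi_d$ be $1$ if the step from that position is a $y$-step, and $0$ otherwise.

Suppose a sequence $u_d\in[0,1]$ changes by $O(1/d)$ per step. Then $u_d/d$ varies by $O(1/d^2)$ within a period of $n_x+n_y$ steps, so

$$\sum\frac{\chi_du_d}{d}=(1-\theta)\sum\frac{u_d}{d}+O(1). \tag{2}$$

An active state changes family with probability $1/(L+2)=1/(2d)+O(1/d^2)$. Thus (2) applies to $f_d$, $g_d$ and $g'_d$, as well as to the constant sequence $1$.

Up to $O(1/d^2)$, a $y$-step changes the probability of $G$ by $(g'_d+f_d-g_d)/(2d)=(1/2-g_d)/d$, and an $x$-step changes it by $-g_d/d$. Hence

$$g_{d-1}-g_d=\frac{\chi_d/2-g_d}{d}+O(1/d^2).$$

The left side telescopes to $O(1)$, so $\sum g_d/d=(1-\theta)\Lambda/2+O(1)$. In the same way $\sum g'_d/d=\theta\Lambda/2+O(1)$, and therefore $\sum f_d/d=\Lambda/2+O(1)$.

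In every round $\ln((L+2)/L)=1/d+O(1/d^2)$. Up to $O(1/d^2)$, the yields of one step on legs $\mathsf A,\mathsf B,\mathsf C$ are then

$$\frac{g_d+\chi_df_d}{d},\qquad\frac{g'_d+(1-\chi_d)f_d}{d},\qquad\frac{\chi_dg'_d+(1-\chi_d)g_d}{d}.$$

Summing these with the help of (2) gives the claim. $\square$

We now turn yields into matrix dimensions by running $N$ copies of the chain. Fix $J$ and let $N\to\infty$. For a word $\sigma$ of $N$ states, let $T_\sigma$ be the tensor product of its letters. An *ensemble* is a direct sum of such tensors, with repetition allowed. Its *law* is the distribution of the word whose summand contains a uniformly random output. An ensemble *follows* a distribution $\pi$ on states if its law is within $o(1)$ of $\pi^N$ in total variation.

**Lemma 6.** *Consider a round on leg $X$ with yield $Y$, which takes the distribution $\pi$ of the chain to $\pi'$. If an ensemble $\mathcal S$ follows $\pi$, then there are an ensemble $\mathcal S'$ following $\pi'$ and positive integers $m,Z\le2^{O(N)}$ and $u=e^{NY+o(N)}$ such that*

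$$m\odot\mathcal S\otimes D_X(Z)\ \trianglerighteq\ \mathcal S'\otimes D_X(Z)\otimes D_X(u)$$

*with efficiency $1-o(1)$.*

*Proof.* If $\rho=0$, discard the summands with an active letter and take $m=Z=u=1$. Assume now that $\rho>0$, so that $Y>0$.

Let $\nu=\nu(\sigma)$ count the active letters of $\sigma$. Discard the summands with $|\nu-\rho N|>N^{2/3}$. By Chebyshev's inequality, they hold an $o(1)$ fraction of the outputs.

Put $\nu_+=\lfloor\rho N+N^{2/3}\rfloor$ and $Z=L^{\nu_+}$. For a retained word $\sigma$, give one factor $D_X(L)$ of $D_X(Z)$ to each active letter, and apply the table. With efficiency $1$, the tensor $T_\sigma\otimes D_X(Z)$ degenerates to an $X$-join of

$$M_\sigma=(L+2)^\nu L^{\nu_+-\nu}=Ze^{NY+o(N)}$$

blocks $T_{\sigma'}$. The estimate is uniform over retained words. The blocks of this join have equally many outputs, and the word of a uniformly random block arises from $\sigma$ by running the round independently on each letter.

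Let $M_-$ and $M_+$ be the least and greatest $M_\sigma$. Set

$$u=\begin{cases}\lfloor M_-/(NZ)\rfloor&\text{if }X=\mathsf C,\\ N\lceil M_+/Z\rceil&\text{otherwise,}\end{cases}\qquad U=Zu,\qquad m=N(M_++U).$$

Since $Y>0$, in both cases $u=e^{NY+o(N)}$, and $u\ge1$ for large $N$. Divide the $m$ copies of each join into groups of $M_\sigma+U-1$, discarding fewer than $m/N$ copies. Apply Lemma 3 to every group. Its efficiency is at least $1-1/N$, because $U\le M_\sigma/N$ when $X=\mathsf C$, and $M_\sigma\le U/N$ otherwise.

The result has the form $\mathcal S'\otimes D_X(U)$. Each retained summand was converted with efficiency between $(1-1/N)^2$ and $1$. So the law of $\mathcal S'$ is within $o(1)$ of the distribution obtained by drawing $\sigma$ from the law of $\mathcal S$ and running the round on each letter. That distribution is within $o(1)$ of $(\pi')^N$. $\square$

**Lemma 7.** *Let $\theta\in(0,1)$ be rational and let $\gamma>0$. There are positive integers $a,b\ge2$ and $c,r,R$ such that, with $p=ab$,*

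$$|\log_pa-\theta|\le\gamma,\qquad p^{\theta(1-\theta)-\gamma}\le c\le w(a,b),\qquad r\le p^\gamma,\qquad R\le(1+\gamma)p,$$

*and $R\odot\langle1,r,1\rangle\trianglerighteq\langle a,c,b\rangle$ over every sufficiently large field.*

*Proof.* Let $F_0$ be the initial state. Evaluation and interpolation give $|F_0|\odot\langle1,1,1\rangle\ge F_0$, with efficiency $1$. Starting from $F_0^{\otimes N}$, apply Lemma 6 to each round in turn. The number of rounds does not depend on $N$, and the last ensemble is a direct sum of copies of $\langle1,1,1\rangle$.

Collect the factors $D_X(Z)$ into $W_0=\langle a_0,c_0,b_0\rangle$, and the factors $D_X(u)$ into $W_1=\langle a_1,c_1,b_1\rangle$. We obtain

$$\mu\odot W_0\ \trianglerighteq\ \mu'\odot W_0\otimes W_1,\qquad\mu'a_1b_1\ge(1-o(1))\mu. \tag{3}$$

Here $\mu,a_0,b_0,c_0\le2^{O_J(N)}$, and up to $o(N)$ the logarithms of $a_1,c_1,b_1$ are $NY_{\mathsf B},NY_{\mathsf C},NY_{\mathsf A}$.

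To make $\mu$ and $W_0$ negligible we reuse them, as in the proof of Schönhage's (1981) asymptotic sum inequality. If $m/\mu\to\infty$, applying (3) in groups turns $m$ copies of $W_0$ into at least $(1-o(1))m/(a_1b_1)$ copies of $W_0\otimes W_1$. Fix an integer $j$, start with $N\mu(a_1b_1)^j$ copies, and do this $j$ times. After discarding any surplus we have

$$N\mu(a_1b_1)^j\odot W_0\ \trianglerighteq\ m'\odot W_0\otimes W_1^{\otimes j},\qquad m'=(1-o(1))N\mu .$$

On the left, use $a_0b_0\odot\langle1,c_0,1\rangle\ge W_0$. On the right, give all $m'$ copies the same second input, and cut the inner dimension down to $c_1^j$. This gives $R\odot\langle1,r,1\rangle\trianglerighteq\langle a,c,b\rangle$ with

$$a=m'a_0a_1^j,\qquad c=c_1^j,\qquad b=b_0b_1^j,\qquad r=c_0,\qquad R=N\mu(a_1b_1)^ja_0b_0=(1+o(1))ab.$$

By Lemma 5, the logarithms of $a,c,b,r$, divided by $jN\Lambda$, are

$$\theta,\qquad\theta(1-\theta),\qquad1-\theta,\qquad0$$

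up to an error of $O(1/\Lambda)+O_J(1/j)+o(1)$. Choose $J$, then $j$, then $N$ large. This makes the error as small as we like, and $p$ as large as we like. Finally, if $c>w(a,b)$, lower $c$ to $\lfloor w(a,b)\rfloor$. The lower bound on $c$ still holds, since $\log_pw(a,b)$ is also arbitrarily close to $\theta(1-\theta)$. $\square$

### 3.4 Finding the Hints

In Lemma 7 an output may depend on all $R$ forms. We now show that, in a tensor power, this dependence is sparse apart from a part of low rank. For square matrices this is the non-rigidity theorem of Alman (2021). We include a proof because we need a slightly wide matrix, and a rank below its number of rows. Call a matrix *$s$-sparse* if each row has at most $s$ nonzero entries.

**Lemma 8.** *Let $p\ge2$ and $0<\gamma<1/4$. There is a $\delta_0>0$ such that the following holds for all large $\ell$, uniformly over all fields. If $\Gamma$ is a $p\times R$ matrix with $R\le(1+\gamma)p$, then $\Gamma^{\otimes\ell}$ is the sum of a $p^{7\gamma\ell}$-sparse matrix and a matrix of rank at most $p^{(1-\delta_0)\ell}$.*

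*Proof.* When matrices of the form "sparse plus low rank" are multiplied, the sparsities multiply and the ranks add, because

$$(S_1+E_1)(S_2+E_2)=S_1S_2+S_1E_2+E_1(S_2+E_2).$$

Pad $\Gamma$ with zero columns if $R<p$, and permute the columns so that the first $p$ span the others. Then $\Gamma=M\,[\,I\mid M'\,]$ with $M$ square. By Gaussian elimination, $M$ is a product of one diagonal matrix and at most $2p^2$ matrices $I+\kappa e_ie_j^T$ with $i\ne j$. We treat the $\ell$th Kronecker power of each factor. That of the diagonal factor is $1$-sparse.

For $I+\kappa e_ie_j^T$, index rows and columns by words in $\{1,\dots,p\}^\ell$. An entry is nonzero only if its column word arises from its row word by changing some letters $i$ to $j$. Call a word *irregular* if its number of letters $i$ differs from $\ell/p$ by more than $\xi\ell$. By Hoeffding's inequality, the entries in irregular rows or columns form a matrix of rank at most $4e^{-2\xi^2\ell}p^\ell$. Every other nonzero entry changes at most $2\xi\ell$ letters, so each row has at most $\sum_{t\le2\xi\ell}\binom\ell t$ of them. Choose $\xi>0$, depending only on $p$ and $\gamma$, so that this sum is at most $p^{\gamma\ell/(2p^2)}$. Then $M^{\otimes\ell}$ is $p^{\gamma\ell}$-sparse up to rank $8p^2e^{-2\xi^2\ell}p^\ell$.

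The columns of $[\,I\mid M'\,]^{\otimes\ell}$ are words in $\{1,\dots,R\}^\ell$. Call a letter *extra* if it exceeds $p$. The number of columns with more than $4\gamma\ell$ extra letters is at most

$$\sum_{t>4\gamma\ell}\binom\ell t(\gamma p)^tp^{\ell-t}\ \le\ 2^{-4\gamma\ell}(1+2\gamma)^\ell p^\ell\ \le\ e^{-\gamma\ell/2}p^\ell .$$

These columns form the part of low rank. A nonzero entry in any other column requires the row word to agree with the column word at every position that is not extra. So each row has at most

$$\sum_{t\le4\gamma\ell}\binom\ell t(\gamma p)^t\ \le\ p^{4\gamma\ell}(1+\gamma)^\ell\ \le\ p^{6\gamma\ell}$$

such entries. In total the sparsity is at most $p^{7\gamma\ell}$, and the rank is at most $(8p^2e^{-2\xi^2\ell}+e^{-\gamma\ell/2})p^\ell$. $\square$

The part of low rank gives few hints, but each of them may have large rank as a bilinear form. We repair this by taking a further tensor power in which each hint has only one such factor.

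**Theorem 2.** *Let $\theta\in(0,1)$ be rational, let $\gamma=1/\tau$ for an integer $\tau\ge20$, and take $a,b,c,p$ from Lemma 7. There is a $\zeta>0$ such that the following holds for all large $\ell$ and every field with at least $p^\ell$ elements. With $P_*=p^{\ell\tau}$, the tensor $\langle a,c,b\rangle^{\otimes\ell\tau}$ has a*

$$\big(\tau P_*^{1-\zeta},\ P_*^{10\gamma}\big)\text{-decomposition.}$$

*Each of its coefficients is zero or a product of at most $\tau$ entries from tables of total size $O(P_*^{4\gamma})$.*

*Proof.* Put $T=\langle a,c,b\rangle^{\otimes\ell}$ and $p_1=p^\ell=|T|$. The degeneration in Lemma 7 consists of a column $\mathbf q(\lambda)$ of $R$ bilinear forms of rank at most $r$, and a $p\times R$ matrix $\Gamma(\lambda)$. The product $\Gamma(\lambda)\mathbf q(\lambda)$ is a polynomial in $\lambda$, of degree at most a constant $\Delta$, whose constant term lists the outputs of $\langle a,c,b\rangle$.

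Take the $\ell$th tensor power and interpolate at $\Delta\ell+1$ distinct nonzero points $\lambda_i$, following Bini (1980). For suitable scalars $\eta_i$, the list of outputs of $T$ is

$$\sum_{i=0}^{\Delta\ell}\eta_i\,\Gamma(\lambda_i)^{\otimes\ell}\,\mathbf q(\lambda_i)^{\otimes\ell}.$$

Apply Lemma 8 to each $\Gamma(\lambda_i)$. For large $\ell$, every output $f$ of $T$ can then be written as $f=Q_f+e_f$, where

$$\operatorname{rank}Q_f\le(\Delta\ell+1)p_1^{7\gamma}r^\ell\le p_1^{9\gamma},$$

and the forms $e_f$ span a space of dimension at most $(\Delta\ell+1)p_1^{1-\delta_0}\le p_1^{1-\delta_0/2}$. We may assume $\delta_0\le1$.

Choose a basis $\mathcal B$ of this space from among the $e_f$. Since $c\le w(a,b)\le p^{1/4}$, each member of $\mathcal B$ has rank at most $c^\ell+p_1^{9\gamma}\le p_1$. Put $\zeta=\delta_0/(4\tau)$. By Fact 1, the outputs of $T$ also lie in the span of a set $\mathcal P$ of at most $p_1^{1+\zeta}$ forms of rank one.

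An output of $T^{\otimes\tau}$ is a tensor product of outputs $f_1,\dots,f_\tau$ of $T$. Telescoping gives

$$f_1\otimes\dots\otimes f_\tau=Q_{f_1}\otimes\dots\otimes Q_{f_\tau}+\sum_{i=1}^\tau Q_{f_1}\otimes\dots\otimes Q_{f_{i-1}}\otimes e_{f_i}\otimes f_{i+1}\otimes\dots\otimes f_\tau. \tag{4}$$

For each $i$, take as hints all tensor products of $i-1$ forms $Q_f$, one member of $\mathcal B$, and $\tau-i$ members of $\mathcal P$, in this order. Their span contains the $i$th term of the sum in (4). The total number of hints is at most

$$\sum_{i=1}^\tau p_1^{\,i-1}\,p_1^{1-\delta_0/2}\,p_1^{(1+\zeta)(\tau-i)}\ \le\ \tau p_1^{\tau-\delta_0/4}\ =\ \tau P_*^{1-\zeta}.$$

Each hint has rank at most $p_1^{9\gamma\tau+1}=p_1^{10}=P_*^{10\gamma}$, and so does the first term on the right of (4).

The tables list the linear forms that make up the $Q_f$ and the members of $\mathcal B$ and $\mathcal P$. They also list an expansion of each $e_f$ in $\mathcal B$ and of each $f$ in $\mathcal P$. A linear form has at most $p_1^{5/4}$ coefficients, so the tables have $O(p_1^4)=O(P_*^{4\gamma})$ entries. Expanding the tensor products in (4) gives the last claim. $\square$

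### 3.5 Matrix Multiplication

*Proof of Theorem 1.* We may assume $\epsilon<1/2$. Put $P=kk'$ and $\theta_1=\log_Pk$, so that $w=w(k,k')=P^{\theta_1(1-\theta_1)}$. Choose an integer $\tau\ge40/\epsilon^2$, and put $\gamma=1/\tau$. Let $\mathbb K$ be the smallest extension of $\mathbb F_q$ with at least $27\tau P$ elements. An element of $\mathbb K$ takes $O(\log P\log q)$ bits.

Suppose first that $\theta_1\notin[\epsilon,1-\epsilon]$, or that $P$ is below a constant depending on $\epsilon$. Then $w=O(P^{\epsilon-\epsilon^2})$. Apply Lemma 1 to the trivial $(1,n)$-decomposition, whose only hint is zero. This is a version of Freivalds' test, and it meets both bounds.

Otherwise, choose $\theta\in\{\gamma,2\gamma,\dots,1-\gamma\}$ within $\gamma$ of $\theta_1$. There are finitely many choices, so all constants below can be taken to depend only on $\epsilon$. Apply Theorem 2 with the largest $\ell$ for which $P_*\le P^{1-\epsilon/2}$. Then $P_*=\Theta(P^{1-\epsilon/2})$. Write the resulting tensor as $\langle a_*,c_*,b_*\rangle$, with $a_*b_*=P_*$.

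Since $\theta_1\ge\epsilon$ and $2\gamma\le\epsilon^2/2$,

$$a_*\le P^{(1-\epsilon/2)(\theta_1+2\gamma)}\le P^{\theta_1}=k,$$

and in the same way $b_*\le k'$. Also

$$c_*\ge P_*^{\theta_1(1-\theta_1)-2\gamma}=\Omega\big(wP^{-\epsilon/8-2\gamma}\big).$$

By Lemma 2, $\langle2k,n,2k'\rangle$ has an $(h,v)$-decomposition with

$$h\le\frac{9P}{P_*}\cdot\tau P_*^{1-\zeta}=O\big(P^{1-\zeta/2}\big),\qquad v\le\Big\lceil\frac n{c_*}\Big\rceil P^{10\gamma}=O\Big(\Big\lceil\frac nw\Big\rceil P^{\epsilon/2}\Big).$$

The last bound uses $\epsilon/8+12\gamma\le\epsilon/2$. As $3h\le27\tau P\le|\mathbb K|$, Lemma 1 applies, and gives completeness and soundness.

It remains to account for access to the coefficients. The verifier stores the tables of Theorem 2, which hold $O(P^{4\gamma})$ elements, and recomputes each coefficient from its indices when she needs it. The tables do not depend on the input. Both parties can find the lexicographically first valid tables by exhaustive search within the same space. An index takes $O(\log(Pn))$ bits, which is also within the claimed bound.

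The proof therefore has $O(P^{1-\zeta/2}\log P\log q)$ bits, and the space is $O(\lceil n/w\rceil P^{\epsilon/2}\log P\log q)$ bits. Take $\delta=\zeta/3$, minimized over the choices of $\theta$. $\square$

When the helper supplies the product, his message has $kk'+O((kk')^{1-\delta})$ field elements, against $kk'+(k+k')n$ in the protocol of Cormode and Hickey (2018). The protocol of Daruki et al. (2015) has a message of length $(1+o(1))kk'$ only when $s=1$, and then it uses $\Theta(n)$ words of space. For $k=k'\le n$, we reduce that space by a factor of $k^{1/2-\epsilon}$.

**Lower bounds on the verifier's space.** Two standard arguments limit how far the space can fall. The first is the reduction used by Cormode et al. (2013), and it applies to every protocol. The second applies to those obtained from Lemma 1. Here $\omega(1,s,1)$ is the exponent of multiplying a $k\times k^s$ matrix by a $k^s\times k$ matrix.

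**Theorem 3.** *(i) A check with $h$ bits of proof and $v$ bits of space satisfies $(h+k\log q)\,v=\Omega(kn)$.*

*(ii) If $\langle k,n,k\rangle$ has an $(h,v)$-decomposition, where $h$ and $v\le n$ are positive integers, then $k^2+h\ge k^{\omega(1,s,1)}$ for $s=\log_k\lfloor n/v\rfloor$.*

*Proof.* (i) For the Index problem on $kn$ bits, the product of help and space is $\Omega(kn)$ (Chakrabarti et al., 2009). Place the bits in $A$. For the index $(i,j)$, let $B$ have a single $1$, in position $(j,1)$. The helper sends the first column of $C$, the other columns being zero, and then the proof. If the check accepts, the answer is $C_{i1}$.

(ii) Put $u=\lfloor n/v\rfloor$. The outputs lie in the span of $k^2+h$ forms of rank at most $v$, so

$$(k^2+h)\odot\langle1,v,1\rangle\ \ge\ \langle k,n,k\rangle\ \ge\ \langle k,u,k\rangle\otimes\langle1,v,1\rangle .$$

Applying this $j$ times shows that $\langle k,u,k\rangle^{\otimes j}$ has tensor rank at most $v(k^2+h)^j$. Take $j$th roots and let $j\to\infty$. $\square$

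By (i), a proof of $n^{2-\delta}$ words for square matrices, with $0<\delta\le1$, requires $\Omega(n^\delta/\log q)$ bits of space. For (ii), we use that $\omega(1,s,1)>2$ for every $s>1/2$, over every field (Vassilevska Williams, 2026, building on OpenAI, 2026b; we follow the account in Lee, 2026). In any fixed characteristic, $v\le n/k^{1/2+\epsilon}$ therefore forces $k^{2+\Omega(1)}$ hints. So no choice of decomposition improves the exponent $1/2$.

## 4 Statistical Analysis

Definition 1 allows any of the three matrices to arrive last. Any of them can therefore come from the helper, whose choice is independent of the verifier's random bits. This extends Theorem 1 to several common steps of data analysis.

**Corollary 1.** *For every $\epsilon>0$ there is a $\delta>0$ for which the following can be verified, for updates in any order. Costs are in elements of $\mathbb F_q$.*

1. *The Gramian $S^TS$ of $S\in\mathbb F_q^{n\times d}$, with a message of length $d(d+1)/2+O(d^{2-\delta})$ and space $O(\lceil n/\sqrt d\,\rceil d^\epsilon)$.*
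2. *The inverse of an invertible $M\in\mathbb F_q^{n\times n}$, with a message of length $n^2+O(n^{2-\delta})$ and space $O(n^{1/2+\epsilon})$.*
3. *A lower triangular $L$ with $LL^T=M$, when one exists over $\mathbb F_q$, with a message of length $n(n+1)/2+O(n^{2-\delta})$ and space $O(n^{1/2+\epsilon})$.*

*Proof.* Apply Theorem 1 with $\epsilon/2$ in place of $\epsilon$. Take $(A,B,C)$ to be $(S^T,S,G)$, $(M,M',I)$ and $(L,L^T,M)$ respectively. The helper supplies the upper triangle of the symmetric matrix $G$, the matrix $M'$, or the lower triangle of $L$. Each stream update or supplied entry causes at most two updates to $A,B,C$, and the verifier generates $I$ herself. $\square$

Appending a column of ones to $S$ makes the Gramian contain the column sums too, and so determines the covariance matrix used in principal component analysis. Because $\delta$ does not depend on $q$, Theorem 1 and part 1 also cover fixed-precision data: scale to integers and take $q$ large enough to prevent wraparound, as in Cormode and Hickey (2018, Corollary 1). Parts 2 and 3 concern exact identities over the field, and do not cover rounded real inverses or factors.

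## 5 Concluding Remarks

A claimed product of $n\times n$ matrices can be checked in space $O(n^{1/2+\epsilon})$ from one proof that is polynomially shorter than the product. The result is asymptotic. Our $\delta$ is very small, the constants are very large, and we have not tried to optimize running time, so we report no experiments.

Two questions remain open. At space about $\sqrt n$, the general lower bound on the proof is only about $n^{3/2}$, and we do not know the true exponent. We also do not know whether a protocol of a different form can combine a subquadratic proof with space polynomially below $\sqrt n$.
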